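\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,theorem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theorembodyfont{\normalfont}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\vep}{\varepsilon}
\newcommand{\bC}{\mathbb C}
\newcommand{\bE}{\mathbb E}
\newcommand{\bM}{\mathbb M}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
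\newcommand{\Proof}{\noindent{\bf Proof: }}
\newcommand{\eop}{\hfill$\Box$\medskip}
\newcommand{\step}{\par\smallskip\noindent$\bullet$\ }

\begin{document}
\title{The Form Factor of the Unitary Group\\ from $N^\vep$ Random Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Degli Esposti and Knauf tested the diagonal approximation on $U(N)$, where one averages over $N^2$ parameters. We show that an arbitrarily small fixed power of $N$ suffices. Take a deterministic unitary block matrix whose blocks have polynomially small norm, and multiply each block row by an independent uniform phase. Suppose that the transfer operators of equal and of time--reversed orbit pairs relax within a sufficiently small power of $N$ steps. Then, with overwhelming probability, the eigenphases have sine kernel correlations, and the form factor, averaged over time intervals proportional to $N$, is asymptotically that of $U(N)$. We also prove sine kernel correlations in the bulk for Gaussian linear combinations of deterministic matrices that satisfy four operator norm bounds.
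\end{abstract}

\tableofcontents

\section{Introduction}

Correlations between the eigenphases of a unitary $N\times N$ matrix $V$ are recorded by its {\em form factor}
\[K_N(t):=\frac1N|\tr V^t|^2\qquad(t\in\bZ).\]
For $t\ge1$ its Haar average over $U(N)$ is $\min(t/N,1)$. Following Bohigas, Giannoni and Schmit \cite{BGS}, one expects the same function, after some averaging, for chaotic quantum systems without time reversal symmetry.

Semiclassically $K_N(t)$ is a sum over pairs of periodic orbits. Berry \cite{Be} obtained the slope at the origin from pairs of equal orbits. The formal expansions of \cite{SR,MH} indicate that the other pairs cancel up to the Heisenberg time $t=N$.

Degli Esposti and Knauf \cite{DK} proposed to examine this cancellation on the group itself, with closed sequences of matrix indices as orbits. Assuming a combinatorial conjecture, they showed that the diagonal approximation is asymptotically exact in a range of $t/N$. Berkolaiko \cite{Bk} gave an unconditional proof. In both papers the full form factor is known beforehand, from the invariance of Haar measure. A physical system offers far fewer parameters to average over than it has eigenvalues. So we ask how much of the group is needed.

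Let $\Pi_1,\dots,\Pi_\nu$ be nonzero orthogonal projections with sum $1$, and let $U\in U(N)$ be deterministic. We replace the group by the $\nu$--dimensional torus
\begin{equation}\label{torus}
V=DU,\qquad D=\sum_{a=1}^\nu d_a\Pi_a,
\end{equation}
with independent uniform phases $d_a$. For $\nu=N$ this is Tanner's model of a quantum graph \cite{Ta}, see \cite{BG} for a survey. We are interested in $\nu\ll N$. With $\cP(X):=\sum_a\Pi_aX\Pi_a$ and $Q:=\sum_a\Pi_a\otimes\Pi_a$, pairs of equal and of time--reversed orbits are propagated by
\[\cD(X):=\cP(U\cP(X)U^*)\qquad\mbox{and}\qquad\cC:=Q(U\otimes U^*)Q.\]
The analogue of the {\em diagonal contribution} of \cite{DK} is
\begin{equation}\label{Delta}
\Delta_N(t):=\sum_{a_1,\dots,a_t}|\tr(\Pi_{a_1}U\cdots\Pi_{a_t}U)|^2=\tr\cD^t .
\end{equation}
We assume that for a fixed $\vep>0$ and some integer $1\le\ell\le N^{\vep/40}$
\begin{equation}\label{H}
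\max_{a,b}\|\Pi_aU\Pi_b\|\le N^{-\vep},\qquad
\big\|\cD^\ell|_{\tr X=0}\big\|\le\tfrac12,\qquad\|\cC^\ell\|\le\tfrac12,
\end{equation}
where $\cD$ acts on matrices with the Hilbert--Schmidt norm.

Our main result (Thm.\ \ref{main}) says that under (\ref{H}) a typical point of the torus has the sine kernel correlations of $U(N)$, of all orders. After averaging over times $t$ in an interval proportional to $N$, the diagonal approximation $\frac tN\Delta_N(t)$ is therefore asymptotically exact up to $t=N$, and $K_N$ is asymptotically one afterwards. There are explicit examples in which $\nu$ is an arbitrarily small fixed power of $N$.

The proofs of bulk universality that we know from the literature use at least of order $N$ random variables. This includes the recent results on diagonal disorder in \cite{OA} and by Yang and Yin \cite{YY}. Cipolloni, Erd\H os and Schr\"oder \cite{CES1} average over a single parameter, but their base matrix has to be a typical Wigner matrix. For Gaussian sums of deterministic matrices, smallness of crossing terms is known to control the global spectrum \cite{Tr2,BBH}. Here deterministic hypotheses of that kind are carried down to the level spacing.

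The article is organized as follows.

{\bf Sect.\ \ref{s2}} contains conventions and some inequalities for random matrices.

In {\bf Sect.\ \ref{s3}} we attach six error parameters to a spectral window of a self--adjoint matrix with a family of perturbations, and we estimate the perturbed resolvent.

{\bf Sect.\ \ref{s4}} is the core of the paper. Adding a little noise and passing to a narrower window essentially reproduces the error parameters (Prop.\ \ref{step}). So the same $\nu$ directions of perturbation can be used again on every scale. The gain that closes this recursion comes from interpolation between Schatten norms.

In {\bf Sect.\ \ref{s5}} this gives a general criterion for sine statistics (Thm.\ \ref{crit}).

{\bf Sect.\ \ref{s6}} applies the criterion to Gaussian sums $\sum_a\xi_aA_a$ under four norm bounds (Thm.\ \ref{sums}).

In {\bf Sect.\ \ref{s7}} we justify the diagonal approximation for (\ref{torus}) at short times, and {\bf Sect.\ \ref{s8}} deduces the main result.

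We neither use nor settle the combinatorial conjecture of \cite{DK}, and we make no claim about $K_N(t)$ at individual times.

\section{Generalities on Random Matrices}\label{s2}

We write $\|X\|$ for the operator norm, $\|X\|_q=(\tr|X|^q)^{1/q}$, and $\langle X\rangle=\frac1N\tr X$. The $N\times N$ matrices form a Hilbert space $\bM$ with norm $\|\cdot\|_2$. Norms and Schatten norms of maps on $\bM$ refer to this structure. The $\xi_a$ are independent standard Gaussians.

An event holds {\em with overwhelming probability} (w.o.p.) if its complement has probability $O(N^{-C})$ for every $C$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le N^cY$ w.o.p.\ for every $c>0$. All estimates are uniform in the data that satisfy the stated assumptions. Estimates for quantities with polynomial Lipschitz constants hold simultaneously in their continuous parameters, by a union bound over a net.

A random set of points $x_j\in\bR$ has {\em sine statistics} on an interval $I$ if for all fixed $k\ge1$, $f\in C_c^1(\bR^k)$ and $\delta>0$, w.o.p.
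\begin{multline}\label{sine}
\bigg|\frac1{|I|}\sum_{\substack{j_0,\dots,j_k\ {\rm distinct}\\ x_{j_0}\in I}}f(x_{j_1}-x_{j_0},\dots,x_{j_k}-x_{j_0})\\
-\int_{\bR^k}f(y)\det\Big(\frac{\sin\pi(y_i-y_j)}{\pi(y_i-y_j)}\Big)_{i,j=0}^kdy\bigg|\le\delta\qquad(y_0:=0).
\end{multline}

For self--adjoint families $(B_a)$, $(B_a')$ and $\|X\|\le1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\Big\|\sum B_a\otimes B'_a\Big\|,\ \Big\|\sum B_aXB'_a\Big\|,\ \|(B_bXB_a')_{a,b}\|\le\Big\|\sum B_a^2\Big\|^{\frac12}\Big\|\sum B_a'^2\Big\|^{\frac12}.
\end{equation}
In the block matrix, $a$ is the {\em row} index.

Let the $X_a$ be matrices of polynomial size. If the $\zeta_a$ are independent standard Gaussians or uniform phases, then w.o.p.\ (see \cite{Tr1})
\begin{equation}\label{series}
\Big\|\sum\zeta_aX_a\Big\|\le\log N\cdot\max\Big(\Big\|\sum X_a^*X_a\Big\|,\Big\|\sum X_aX_a^*\Big\|\Big)^{1/2}.
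\end{equation}
Pisier's Gaussian inequality \cite{Pi} and the noncommutative Khintchine inequality \cite{LP} give, for smooth matrix functions $F(\xi)$ and fixed $q,r\ge2$,
\begin{equation}\label{Poin}
\bE\|F-\bE F\|_q^r\le C_{q,r}\,\bE\Big(\Big\|\sum_a\part_aF^*\part_aF\Big\|_{q/2}+\Big\|\sum_a\part_aF\,\part_aF^*\Big\|_{q/2}\Big)^{r/2}.
\end{equation}

\begin{lemma}\label{low}
Let $F$ be a matrix of polynomial size whose entries are polynomials of degree at most $h$ in the $\xi_a$, or in the $d_a^{\pm1}$. Suppose that for every fixed $r$, multiplication by $F$ has $L^2$--norm at most $C_r\beta$ on vector--valued polynomials of degree at most $rh$. Then $\|F\|\prec\beta$.
\end{lemma}
\Proof By duality $F^*$ has the same property. Applying $F$ and $F^*$ alternately to constant basis vectors gives $\bE\tr(F^*F)^r\le C_r'N^C\beta^{2r}$. Now use Markov's inequality.\eop

\section{The Resolvent in a Spectral Window}\label{s3}

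Fix a bounded complex number $m_*$ with $\im m_*=1$. Consider self--adjoint matrices $H,A_1,\dots,A_\nu$ of polynomially bounded norm, with $\nu\le N^2$, and a width $\eta\in(1/N,1)$. Put
\[d:=N\eta,\quad R:=(1+H^2/\eta^2)^{-1/4},\quad\omega:=R^2/\sqrt d,\quad B_a:=\eta^{-1/2}RA_aR,\]
\[G_0(z):=\eta R^{-1}(H-z)^{-1}R^{-1},\qquad s(z):=\langle(H-z)^{-1}\rangle,\]
and
\begin{align*}
\cS(X)&:=\sum_aB_aXB_a,&\cS_0(X)&:=\omega\tr(\omega X),\\
\cS_1&:=\sum_aB_a\otimes B_a,&\cX(X)&:=(B_bXB_a)_{a,b}.
\end{align*}
For a GUE perturbation $\cS$ would equal $\cS_0$. The operator $\cS_1$ detects time reversal symmetry, and $\cX$ measures crossings.

\begin{definition}
Let $\Lambda$ lie between $\log N$ and a fixed power of $\log N$. These data form a {\em window} if
\begin{equation}\label{size}
\tfrac12\le\tr\omega^2\le2,\qquad\tr R^2\le\Lambda d,\qquad\|\cS(1)\|\le\Lambda.
\end{equation}
Its domain is $\cZ:=\{|\re z|\le\eta,\ \frac14\Lambda^{-4}\eta\le\im z\le2\eta\}$. The window is {\em $\vep$--regular} if $d\ge N^\vep$, $\|\cS\|_2\le N^{-2\vep}d$, and for $z\in\cZ$
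\[\|\cS-\cS_0\|,\quad\|\cS_1\|,\quad\|\cX(G_0(z))\|,\quad\|\cS(G_0(z))-m_*R^2\|\quad\le N^{-\vep}.\]
It is {\em centered} if $\tr\omega B_a=0$ for all $a$. Centering is achieved by subtracting the scalar $\tr(R^4A_a)/\tr R^4$ from $A_a$.
\end{definition}

Set $m[X]:=\tr(R^2X)/\tr R^4$ and $X^\perp:=X-m[X]R^2$. By (\ref{size}) and H\"older's inequality, $m[X]\prec\|X\|$ and $\|X^\perp\|_q\prec\|X\|_q$. Let $\cB:\bC^\nu\to\bM$ be the map $u\mapsto\sum u_aB_a$.

We call the two indices of an element of $\bM$ its {\em left} and {\em right leg}. Matrices act on these legs by left and right multiplication. The vector
\[Y:=\sum_aB_a\otimes B_a\in\bM\otimes\bM\]
has left legs $1,3$ and right legs $2,4$, and $\|Y\|_2=\|\cS\|_2=\|\cB\|_4^2$. There are four pairs of {\em opposite} legs, namely $12,34,14,32$. Let $\cT$ be the span of the tensors that have $\omega$ as a factor on one of these pairs.

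For a large fixed $p$ the error parameters are
\begin{align*}
e_1&:=d^{-1/2}\|\cB\|_p,&e_2&:=\|\cS-\cS_0\|_p+\|\cS_1\|_p,\\
e_3&:=\sup\nolimits_\cZ\|\cX(G_0)\|_p,&e_4&:=\sup\nolimits_\cZ\|\cS(G_0)^\perp\|_p,\\
e_5&:=\sup\nolimits_\cZ|m[\cS(G_0)]-m_*|,&e_6&:=d^{-1}{\rm dist}(Y,\cT).
\end{align*}
Up to and including Prop.\ \ref{step} we assume, for a fixed $\kappa\in(0,1)$, that
\begin{equation}\label{standing}
e_1,\dots,e_5,\ 1/d\le N^{-\kappa},\qquad p\ge100/\kappa.
\end{equation}
We put
\[\gamma:=N^{-\kappa/p},\qquad\phi:=N^{4/p}(e_1+1/d).\]
The ratio $\theta$ of consecutive widths satisfies $\gamma^{c_0}\le\theta\le N^{-c}$, where $c_0$ is a sufficiently small absolute constant and $c>0$ is fixed. Exponents $C$ of $\theta$ are always {\em absolute} constants, and $X\lesssim X'$ means $X\prec\theta^{-C}X'$. Thus one factor $\gamma$ outweighs all losses hidden in $\lesssim$.

With any auxiliary tensor factor, ${\rm id}\otimes(\cS-\cS_0)$ is bounded by $e_2$ for the norm $\|\cdot\|_2$. By complete positivity of $\cS$ and $\cS_0$ it is bounded by $2\Lambda$ for the operator norm. Interpolation yields
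\begin{equation}\label{gain}
\|({\rm id}\otimes(\cS-\cS_0))X\|_q\prec\gamma^2\|X\|_q\qquad(2\le q\le p).
\end{equation}
In the same way $\|\cS(X)\|_q\le\Lambda\|X\|_q$.

Now let $\frac12\Lambda^{-4}\le\tau\le\Lambda^{-4}$, $\sigma:=\tau\eta$, $W:=\sum\xi_aB_a$, and
\[H':=H+\sqrt\sigma\sum_a\xi_aA_a,\]
\[G(z):=\eta R^{-1}(H'-z)^{-1}R^{-1}=(G_0(z)^{-1}+\sqrt\tau W)^{-1}.\]
By (\ref{series}), $\sqrt\tau\|W\|=o(1)$ w.o.p. This means
\begin{equation}\label{move}
\pm(H'-H)\le o(1)\sqrt{H^2+\eta^2}.
\end{equation}
By the min--max principle the ordered eigenvalues therefore move by $o(|\lambda_j|+\eta)$. On the same event
\begin{equation}\label{apriori}
\|G(z)\|\le C\max(1,\eta/\im z)\qquad(|\re z|\le\eta,\ \im z>0).
\end{equation}
For $\im z\ge\eta$ this follows from the Neumann series. Otherwise put $G_\eta:=G(i\eta)$, $\zeta:=z/\eta-i$, and use
\[G(z)=G_\eta+\zeta G_\eta R^2G_\eta+\zeta^2\eta\,G_\eta R(H'-z)^{-1}RG_\eta.\]
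Off the event, all quantities below are polynomially bounded in $N$ and $|\xi|$. So we may also use (\ref{apriori}) inside expectations.

We have $\cS_0(G_0)=sR^2$ and $\im G_0=(\im z/\eta)G_0R^2G_0^*$. Hence on $\cZ$
\begin{equation}\label{dens}
|\im m[\cS(G_0)]-\im s|\le2e_2\|G_0\|^2.
\end{equation}
The same inequality relates $G(z)$ and $\langle(H'-z)^{-1}\rangle$ for $0<\im z\le2\eta$.

\begin{lemma}\label{local}
Let $|\re z|\le\eta/2$ and $\theta^2\eta\le\im z\le\eta$. Put $G:=G(z)$ and $m_1:=m[\cS(\bE G)]$. Then
\begin{align*}
\|\cX(G)\|_p&\prec e_3+\theta^{-C}(\gamma e_4+\phi),\\
\|\cS(G)-m_1R^2\|_p&\prec e_4+\theta^{-C}(e_3+\phi),\\
|m_1-m_*|&\prec e_5+\theta^{-C}(e_3+e_4+\phi),\\
\|\bE G-G_0(z+\sigma m_1)\|_p&\lesssim e_3+e_4+\phi.
\end{align*}
\end{lemma}
\Proof Assume first that $w:=z+\sigma m_1\in\cZ$. Put $M:=G_0(w)$ and $\Gamma:=\bE G-M$. For a fixed $r\ge2$, let $x$ and $y$ be the $L^r$--norms of the first two left hand sides.

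\step Integration by parts gives $\bE[WG]=-\sqrt\tau\,\bE[\cS(G)G]$. Therefore
\[\Gamma=\tau M\,\bE[(\cS(G)-m_1R^2)G],\qquad\|\Gamma\|_p\lesssim y.\]

\step We have $\partial_c\cS(G)=-\sqrt\tau\sum_aB_aGB_cGB_a$. Up to the factor $-\sqrt\tau$, the column of these derivatives is $\cX(G)$ times the column $(GB_a)_a$. Their row is the row $(B_aG)_a$ times $\cX(G)$. By (\ref{Poin}) the fluctuation of $\cS(G)$ is $\lesssim x$.

For the mean, write $\cS(\bE G)^\perp=\cS(M)^\perp+((\cS-\cS_0)\Gamma)^\perp$ and use (\ref{gain}). Together,
\begin{equation}\label{yy}
y\le e_4+\theta^{-C}(x+\gamma y).
\end{equation}

\step For any matrix $X$ put $F:=\cX(X)$. The partial trace of $F^*F$ over $\bC^N$ has the quadratic form $u\mapsto\sum_c\|(\cB u)XB_c\|_2^2$. Since $\|\omega\|^2\le1/d$, we get for every $N\times N$ matrix $Z$
\begin{equation}\label{floor}
\|({\rm id}\otimes\cS_0)(Z^*F^*FZ)\|\le\Lambda e_1^2\|X\|^2\|Z\|^2.
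\end{equation}
For $X=G$, multiplying out the blocks shows that
\[\sum_c\partial_cF^*\partial_cF=\tau\,({\rm id}\otimes\cS)(G^*F^*FG).\]
By (\ref{gain}) and (\ref{floor}) its $\|\cdot\|_{p/2}$--norm is $\lesssim\gamma^2\|F\|_p^2+\phi^2$. The other square function is handled by passing to $F^*=\cX(G^*)$. So the fluctuation of $\cX(G)$ is $\lesssim\gamma x+\phi$.

The mean is $\cX(M)+\cX(\Gamma)$. If $Z$ is the column $(\Gamma^*B_b)_b$, then $\cX(\Gamma)^*\cX(\Gamma)=({\rm id}\otimes\cS)(ZZ^*)$. Moreover
\[\|ZZ^*\|_{p/2}=\|\cS(\Gamma\Gamma^*)\|_{p/2}\le\Lambda\|\Gamma\|_p^2,\qquad\|({\rm id}\otimes\cS_0)(ZZ^*)\|\le e_1^2\|\Gamma\|^2.\]
Hence $\|\cX(\Gamma)\|_p\lesssim\gamma y+\phi$, and
\begin{equation}\label{xx}
x\le e_3+\theta^{-C}(\gamma x+\gamma y+\phi).
\end{equation}

\step Solving (\ref{yy}) and (\ref{xx}) gives all four bounds, because $r$ is arbitrary and $m_1=m[\cS(M)]+m[\cS(\Gamma)]$.

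It remains to check $w\in\cZ$. This holds for $\im z=\eta$, where $|m_1|\le C\Lambda^2$. Whenever it holds, $m_1=m_*+o(1)$, which puts $w$ in the interior of $\cZ$. By continuity it persists as $\im z$ decreases.\eop

\section{Passing to a Narrower Window}\label{s4}

Let $|E|\le\eta/4$. Primes refer to the matrix $H'-E$ and the width $\eta':=\theta\eta$, so $d'=\theta d$. Put $T:=\theta^{-1/2}R'R^{-1}$. Before centering, we have
\begin{equation}\label{transf}
B_a'=\sqrt\theta\,TB_aT^*,\qquad\omega'=\sqrt\theta\,T\omega T^*,\qquad T^*G_0'(z)T=G(E+z).
\end{equation}
Let $y$ run through the numbers $2^j\eta'\le\eta$, $j\ge0$, and define
\[F:=1+\sum_y\im G(E+iy).\]
Up to a constant, $(x^2+\eta'^2)^{-1/2}$ is bounded by the sum of $y/(x^2+y^2)$ over all dyadic $y\ge\eta'$. On the spectrum only $O(\log N)$ terms are needed, and those with $y>\eta$ are controlled by (\ref{apriori}). So w.o.p.
\begin{equation}\label{TT}
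T^*T\le C\log N\cdot F,\qquad\|T\|^2\le C/\theta.
\end{equation}
On a right leg we let $T$ act by $X\mapsto XT^*$.

The bound on $\|T\|$ is too large to iterate. We show that on fixed tensors it is attained only in the direction of $\omega$. This is a version of the improved bounds for traceless observables in \cite{CES2}.

\begin{lemma}\label{mean}
\begin{enumerate}
\item On two left legs, $\|\bE F^{\otimes2}\|\prec1$.
\item There is a linear functional $c_*$ on $\bM$ of norm $\prec1$ such that $X^\circ:=X-c_*(X)\omega$ satisfies $\|\bE FX^\circ F\|_2\prec\|X\|_2$.
\item Every unit vector $Z\in\bM\otimes\bM$ is the sum of a vector $Z_0$ with $\|Z_0\|_2\le1$, $\|\bE F^{\otimes4}Z_0\|_2\prec1$, and of $\prec1$ products of norm at most one. Each product has two factors, placed on complementary pairs of opposite legs.
\end{enumerate}
\end{lemma}
\Proof We write $\approx$ for equality up to an operator norm error $\lesssim N^{-\kappa/2}$. The power $F^{\otimes r}$ is a combination of $\prec1$ products ${\bf G}=G_1\cdots G_r$. Here $G_j=G(z_j)$ acts on leg $j$, $z_j=E\pm iy_j$, and some factors may be absent.

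Put $w_j:=z_j+\sigma m_*$ for the upper sign and $w_j:=z_j+\sigma\overline m_*$ for the lower sign. Let $M_j:=G_0(w_j)$. Then $\|M_j\|\prec1$, and $\bE G_j\approx M_j$ by Lemma \ref{local}.

\step Insert $G_1=M_1-G_1(\tau m_*R^2+\sqrt\tau W)M_1$, with $\overline m_*$ for the lower sign, and integrate by parts. By Lemma \ref{local} the derivative of $G_1$ cancels the term with $m_*$. What remains is
\[\bE{\bf G}\approx M_1\bE[G_2\cdots G_r]+\tau\sum_{j>1}\bE\Big[{\bf G}\sum_aB_a^{(1)}B_a^{(j)}M_1G_j\Big],\]
where superscripts indicate legs. The inner sum is $\approx0$ for legs of the same kind, and $\approx\cS_0^{(1j)}$ for opposite legs.

In the latter case we may replace the last factor $G_j$ by $M_j$. Indeed, the Gaussian Poincar\'e inequality gives
\[{\rm Var}\,\tr(\omega M_1XG_j)\lesssim\|\cB\|^2\|\omega\|^2\|X\|_2^2\le e_1^2\|X\|_2^2,\]
and this can be summed over the indices of the other legs. Thus
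\begin{equation}\label{ladder}
\bE{\bf G}\cdot\Big(1-\tau\sum_{j\ {\rm opposite\ to}\ 1}\cS_0^{(1j)}M_1M_j\Big)\approx M_1\bE[G_2\cdots G_r].
\end{equation}
Part 1 follows.

\step For two opposite legs put $c(X):=\tau\tr(\omega M_1XM_2)$. Then (\ref{ladder}) reads
\begin{equation}\label{two}
\bE\,G_1(X-c(X)\omega)G_2\approx M_1XM_2,\qquad c(\omega)=\sigma\frac{s(w_1)-s(w_2)}{w_1-w_2}.
\end{equation}
By (\ref{dens}), $\im s=1+O_\prec(N^{-\kappa})$ on $\cZ$. If $w_1,w_2$ lie in the same half plane, the interior gradient estimate for harmonic functions gives $c(\omega)\approx0$. Otherwise it gives $c(\omega)\approx2\sigma/(y_1+y_2+2\sigma)$, so
\[|1-c(\omega)|\ge(y_1+y_2)/(5\eta).\]

Let $\tilde c$ be the functional $c$ for opposite signs and $y_1=y_2=0$. The order of the signs is irrelevant, since $M_1,M_2$ and $\omega$ commute. We have $\tilde c(\omega)\approx1$, and we set $c_*:=\tilde c/\tilde c(\omega)$.

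For opposite signs $\|c-\tilde c\|\prec(y_1+y_2)/\eta$. So in all cases $c(X^\circ)\prec|1-c(\omega)|\,\|X\|_2$. Applying (\ref{two}) to $\omega$ and to $X^\circ$ proves Part 2.

\step Let $\mathcal V$ be the span of all the matrices $v=M_1\omega M_2$. It is closed under adjoints and has dimension $\prec1$. Let $Q_{ij}$ project orthogonally onto $\mathcal V$ on the legs $ij$, and put
\[Z_0:=(1-Q_{12})(1-Q_{34})(1-Q_{14})(1-Q_{32})Z.\]
By telescoping, $Z-Z_0$ is a sum of products as asserted.

Contraction of $Z_0$ with $v$ on $12$ or $34$ gives zero. Contraction with $v$ on $14$ or $32$, restricted to the range of $Q_{12}$ or $Q_{34}$, has norm at most $\|v\|\dim\mathcal V\prec d^{-1/2}$. So these contractions of $Z_0$ are $\approx0$. Repeated use of (\ref{ladder}) now gives $\bE{\bf G}Z_0\approx M_1\cdots M_4Z_0$.\eop

\begin{lemma}\label{transport}
Let $Z$ be a deterministic linear map into a space of tensors with $r\le4$ legs. Put $\pi(Z)^2:=d^{-1}\max_j\|\tr_jZZ^*\|$, where $\tr_j$ is the partial trace over leg $j$. Then
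\[\|T^{\otimes r}Z\|_p\prec\|Z\|_p+\|\bE F^{\otimes r}Z\|_p+\theta^{-C}N^{4/p}\pi(Z).\]
If $Z$ is a vector, regarded as a map from $\bC$, the last term can be omitted.
\end{lemma}
\Proof By (\ref{TT}) it suffices to bound $\Phi:=Z^*F^{\otimes r}Z$ in the norm $\|\cdot\|_{p/2}$. Its mean is at most $\|Z\|_p\|\bE F^{\otimes r}Z\|_p$.

The self--adjoint derivative $\partial_a\Phi$ is a sum of $\prec1$ terms $Z^*LB_a^{(j)}L'Z$. Here $L,L'$ are products of one--leg operators of norm $\lesssim1$ that do not depend on $a$. The sum over $a$ of the squared moduli of such a term is
\[Z^*L'^*\cS^{(j)}(L^*ZZ^*L)L'Z.\]
We have $\|\cS_0^{(j)}(L^*ZZ^*L)\|\lesssim\pi(Z)^2$. By H\"older's inequality and (\ref{gain}), the $\|\cdot\|_{p/4}$--norm of the sum is therefore
\[\lesssim\|Z\|_p^2\big(\gamma^2\|Z\|_p^2+N^{8/p}\pi(Z)^2\big).\]
Apply (\ref{Poin}) with $q=p/2$. For a unit vector, $\pi(Z)\le d^{-1/2}$.\eop

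\begin{proposition}\label{step}
W.o.p., for all $|E|\le\eta/4$, the matrix $H'-E$ and the recentered family form a window of width $\theta\eta$ with $\Lambda'=\Lambda^3$. Its parameters satisfy
\begin{align*}
e_1'&\prec e_1+\theta^{-C}N^{4/p}/d,&e_2'&\prec e_2+\theta^{-C}\phi,\\
e_3'&\prec e_3+\theta^{-C}(\gamma e_4+\phi),&e_4'&\prec e_4+\theta^{-C}(e_3+\phi),\\
e_5'&\prec e_5+\theta^{-C}(e_3+e_4+\phi),&e_6'&\prec e_6+N^{-10}.
\end{align*}
\end{proposition}
\Proof By a net argument we may fix $E$. Write ${\bf T}X:=TXT^*$, so that $\|{\bf T}\|\le C/\theta$.

\step By Lemma \ref{local} and (\ref{dens}), $\im\langle(H'-E-iy)^{-1}\rangle=1+o(1)$ for $\eta'\le y\le\eta$. For $y=\eta'$ this quantity equals $\tr\omega'^2$. Further,
\[\tr R'^2/d'=\tr(R^2T^*T)/d,\qquad\cS'(1)=\theta\,{\bf T}\cS(T^*T).\]
By (\ref{TT}) and Lemma \ref{local} both are $O(\Lambda^2)$. This gives (\ref{size}).

\step Centering subtracts $c_a\omega'$ from $B_a'$, and $\sum_ac_a^2\|\omega'\|^2\lesssim e_1^2$. By (\ref{CS}) it changes $\cS'(1)$ and $e_2',\dots,e_5'$ by $\lesssim\phi$. It does not change $e_6'$. So we need to take it into account only for $e_1'$.

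\step By (\ref{transf}), $\cS'(G_0')=\theta\,{\bf T}\cS(G)$, $\cX'(G_0')=\theta\,T\cX(G)T^*$ and $R'^2=\theta\,{\bf T}R^2$. The bounds for $e_3',e_4',e_5'$ thus follow from Lemma \ref{local}.

\step The centered map $\cB'$ is $\sqrt\theta\,{\bf T}\cB^\circ$, followed by the orthogonal projection onto the complement of $\omega'$. Both partial traces of $\cB\cB^*$ have norm $\|\cS(1)\|$, so $\pi(\cB^\circ)\prec d^{-1/2}$. Lemmas \ref{mean} and \ref{transport} give the bound for $e_1'$.

\step Both partial traces of $\cS^2$ and of $\cS_1^2$ are bounded by $\Lambda\|\cB\|^2$. Hence $\pi(\cS),\pi(\cS_1)\prec e_1$. It follows that
\[\|\cS_1'\|_p\le C\|T^{\otimes2}\cS_1\|_p\prec e_2+\theta^{-C}\phi.\]
For $Z:=\cS-\cS_0$ we have $Z'=\theta\,{\bf T}Z{\bf T}^*$. Write $Z=Z^\circ+|\omega\rangle\langle u|$, where $Z^\circ X:=(ZX)^\circ$. Then $\|u\|_2\prec e_2$ and $\pi(Z^\circ)\prec e_1+1/d$.

The term $Z^\circ$ is estimated like $\cS_1$. For the other term we use $\|{\bf T}\omega\|_2\le C\theta^{-1/2}$ and $\|{\bf T}u^\circ\|_2\prec\|u\|_2$. They give $\theta\|{\bf T}\omega\|_2\|{\bf T}u\|_2\prec e_2$.

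\step Finally $Y'=\theta\,T^{\otimes4}Y$ and $T^{\otimes4}\cT=\cT'$. Decompose the shortest vector in $Y+\cT$ by Lemma \ref{mean}. Modulo $\cT$ we may replace each product $X_1\otimes X_2$ by $X_1^\circ\otimes X_2^\circ$. By Lemma \ref{transport}, the image of every resulting term under $T^{\otimes4}$ has norm $\prec d\,e_6$. This bounds $e_6'$.\eop

The losses $\theta^{-C}$ enter this recursion in a triangular way, so they do not accumulate. To iterate, let $\xi_a(v)$ be independent Brownian motions and put $H_v:=H+\sum_a\xi_a(v)A_a$.

\begin{proposition}\label{iterate}
Start from an $\vep$--regular window of width $\eta$. Put $\sigma:=\Lambda^{-4}\eta$ and fix $c\in(0,\vep/2)$. Let $\frac34\sigma\le v\le\sigma$, let $\lambda\in[-\eta/6,\eta/6]$ be an eigenvalue of $H_v$, and let $N^c\le d_*\le N^{\vep/2}$. Then w.o.p., simultaneously for all these choices, $H_v-\lambda$ defines a centered window of width $d_*/N$ in which
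\begin{equation}\label{final}
\|\cS-\cS_0\|+\sup\nolimits_\cZ\|\cS(G_0)-m_*R^2\|+{\rm dist}(Y,\cT)\prec1/d_*.
\end{equation}
\end{proposition}
\Proof Fix $v$, $d_*$ and the label $i$ of $\lambda$. By (\ref{move}) we may assume $|\lambda_i(H)|\le\eta/5$. Take $\kappa:=c/2$, then $p$ large, then a large fixed integer $J$. Set $\theta:=(d_*/d)^{1/J}$, $\eta_j:=\theta^j\eta$ and $\Lambda_j:=\Lambda^{3^j}$.

Split the noise into $J$ independent parts. For $1\le j<J$, part $j$ has variance $\Lambda_j^{-4}\eta_j$. Part $0$ has the remaining variance, which lies in $[\sigma/2,\sigma]$.

Apply Prop.\ \ref{step} to these parts in turn, always taking for $E$ the new $i$--th eigenvalue. This is allowed by (\ref{move}). Centering only shifts the matrix by scalars, so we end with $H_v-\lambda$.

Initially $e_1,\dots,e_5\prec N^{4/p-\vep}$ and $e_6\le N^{-2\vep}$. Since $\gamma\le\theta^{2C}$, the combination $e_3+\theta^Ce_4$ obeys the same recursion as $e_2$. We solve first for $e_1$, then for $e_2$ and this combination, and then for $e_5$. After $j$ steps
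\[e_1,\dots,e_5\prec\theta^{-C}N^{C/p}\big(N^{-\vep}+1/(N\eta_j)\big),\qquad e_6\prec N^{-2\vep},\]
with $C$ independent of $j$, $J$ and $p$. In particular (\ref{standing}) persists. The factor $\theta^{-C}N^{C/p}$ is an arbitrarily small power of $N$, and (\ref{final}) follows.\eop

\section{The Scale of the Level Spacing}\label{s5}

We keep the setting of Prop.\ \ref{iterate}. Let $\lambda_j$ be the ordered eigenvalues of $H_v$ and $x_j:=N\lambda_j/\pi$. Matrix entries now refer to an eigenbasis of $H_v$. For $j\ne k$ put $S_{jk}:=N\sum_a|(A_a)_{jk}|^2$. This does not depend on the centering.

\begin{lemma}\label{inputs}
Fix a label $i$ with $|\lambda_i(H)|\le\eta/8$, and center the $A_a$ at $\lambda_i$ with $d_*=N^{\vep/2}$. For all $v\in[\frac34\sigma,\sigma]$ and all labels within distance $N^{\vep/3}$ of $i$,
\begin{align}
x_j-x_k&=j-k+O_\prec(1),\label{rig}\\
N\sum_a(A_a)_{jk}(A_a)_{lm}&=\delta_{jm}\delta_{kl}+O_\prec(N^{-\vep/4}).\label{iso}
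\end{align}
W.o.p.\ these eigenvalues are simple for all such $v$. If $L\le N^{\vep/10}$ is a fixed positive power of $N$ and $|j-i|\le N^{\vep/4}$, then
\begin{equation}\label{force}
\sum_{|k-j|>L}\frac{S_{jk}}{x_j-x_k}=-\pi\re m_*+O_\prec(1/L).
\end{equation}
\end{lemma}
\Proof
\step Let $s(z):=\langle(H_v-z)^{-1}\rangle$. By (\ref{dens}) and (\ref{final}), $\im s=1+O_\prec(1/d_*)$ on the domain of each of the windows. This excludes gaps longer than $N^{c-1}$. So the estimate holds above all nearby energies.

The gradient estimate gives $s'(z)\prec N^{-1}(\im z)^{-2}$. Within distance $N^{\vep/2-1}$ of $\lambda_i$ and for $\im z\ge\eta_*:=N^{c-1}$, the function $s(z)-\sqrt{-1}$ is thus a real constant up to $O_\prec(1/(N\im z))$. Shifting the contour upwards, we get
\[\int_{E_1}^{E_2}\im s(E+\sqrt{-1}\,\eta_*)\,dE=E_2-E_1+O_\prec(1/N).\]
Multiplied by $N/\pi$, the left side is a smoothed count of the eigenvalues in $[E_1,E_2]$. The smoothing error is at most $C\sum_{j,l}\eta_*/(\eta_*+|\lambda_j-E_l|)$, which is $\prec N^c$ by (\ref{size}). As $c$ is arbitrary, (\ref{rig}) follows.

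\step Let $Z\in Y+\cT$ have the entries $Y_{jklm}-\omega_{jm}\omega_{lk}$. Its contractions with $\omega$ are $(\cS-\cS_0)\omega$ on $14$ and $32$. By centering they are $-\omega^3$ on $12$ and $34$. All four have norm $\prec1/d_*$.

The projections onto $\omega$ on disjoint pairs commute. On overlapping pairs their product has norm $O(1/d_*)$. So the component of $Z$ in $\cT$ is a sum of four terms $\omega\otimes X$ with $\|X\|_2\prec1/d_*$. Their entries are $\prec d_*^{-3/2}$.

The orthogonal component has norm $d_*e_6\prec d_*^{-3}$, by the proof of Prop.\ \ref{iterate}. Removing the weights gives (\ref{iso}).

\step Suppose that one of our eigenvalues has multiplicity $k\ge2$. Then $k\prec1$ by (\ref{rig}). By (\ref{iso}) the compressions of the $A_a$ to the eigenspace span all self--adjoint $k\times k$ matrices. The points of $\bR^\nu$ with such a degeneracy lie in countably many submanifolds of codimension at least three. Brownian motion almost surely avoids them at positive times.

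\step Use the window at $\lambda_j$ with $d_*=\pi L$, and take the entry $jj$ in (\ref{final}) and in $\cS(1)$. With $X:=x_j-x_k$ this gives
\[\sum_{k\ne j}\frac{S_{jk}X}{X^2+L^2}=-\pi\re m_*+O_\prec(1/L),\qquad\sum_{k\ne j}\frac{S_{jk}}{|X|+L}\prec1.\]
Subtract the first sum from the left side of (\ref{force}). By the second bound, the terms with $|k-j|>L^2$ contribute $\prec L^{-2}$. In the other terms replace $S_{jk}$ by $1$ and $X$ by $j-k$. By (\ref{rig}) and (\ref{iso}) this costs $\prec1/L$. What is left cancels by antisymmetry.\eop

That a degenerate Gaussian perturbation can be isotropic on a narrow window, as in (\ref{iso}), is also the mechanism in \cite{YY}, which builds on \cite{OA}. We conclude by relaxation of Dyson Brownian motion, in the spirit of \cite{ESY,CL}. We use a coupling by change of measure as in \cite{ATW}.

\begin{theorem}\label{crit}
Consider an $\vep$--regular window and put $\sigma:=\Lambda^{-4}\eta$. Let $\lambda_j$ be the eigenvalues of $H+\sqrt\sigma\sum_a\xi_aA_a$. For every fixed $c>0$, the points $N\lambda_j/\pi$ have sine statistics on all intervals $I\subset[-d/40,d/40]$ with $|I|\ge N^c$. Every unit interval in this range contains $\prec1$ points.
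\end{theorem}
\Proof Let $P$ be an integer close to $N^{\min(\vep,c)/200}$, and put $L:=P^6$, $n:=P^{16}$. Fix a label as in Lemma \ref{inputs} and call it $0$. By (\ref{move}) and (\ref{rig}) it suffices to prove (\ref{sine}) with $j_0$ running through $J:=\{-n,\dots,n\}$ and with $|I|$ replaced by $|J|$.

\step We use the time variable $Nv/\pi^2$ and parametrize its last $P^2$ units by $u\in[0,P^2]$. Subtract from all $x_j$ the common motion caused by the centering constants and by $\re m_*$, and normalize by $x_0(0)=0$. Second order perturbation theory and Lemma \ref{inputs} give, for $|j|\le2n$,
\begin{equation}\label{dbm}
dx_j=dm_j+\sum_{0<|k-j|\le L}\frac{S_{jk}\,du}{x_j-x_k}+O_\prec(1/L)\,du.
\end{equation}
Here $S_{jk}=S_{kj}=1+O(n^{-2})$. The $m_j$ are martingales with covariance rates $\Sigma_{jk}=\delta_{jk}+O(n^{-2})$.

Let $g$ be a fixed smooth function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. As long as $|x_0|\le n/4$, we have $\sum_Jg(x_j)=n+x_0+O_\prec(1)$. After symmetrization in $j,k$, the drift of this sum is $\prec1$. So is the rate of its quadratic variation. Hence $x_j-j\prec P^2$ at all times.

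\step Define standard Brownian motions $(b_j)_{j\in J}$ by $db=(\Sigma|_J)^{-1/2}dm$. Complete them independently to $N$ Brownian motions. Start $y$ from the eigenphases of an independent Haar unitary matrix, rescaled so that $y_{j+N}=y_j+N$, with $y_0$ the first positive point. Let
\[dy_j=db_j+\sum_{k\ne j\ ({\rm mod}\ N)}\frac\pi N\cot\frac{\pi(y_j-y_k)}N\,du+1_J(j)\frac{x_j-y_j}P\,du.\]
Without the last term, the {\em pull}, we obtain the stationary Dyson process $y^0$.

We switch off the pull, and continue with independent Brownian motions, if a bound of Lemma \ref{inputs} fails (with a sufficiently small fixed power of $N$ in place of $\prec$). We do the same if the time integral of the squared norm of the pull reaches $nP^{-1/2}$. Girsanov's theorem and the Cauchy--Schwarz inequality then give, for every set $\mathcal E$ of configurations,
\begin{equation}\label{girs}
\bP\big(y(P^2)\in\mathcal E\big)^2\le\exp(nP^{-1/2})\,\bP_{\rm Haar}(\mathcal E).
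\end{equation}

We need the following inequality of Pemantle and Peres \cite[Thm.\ 3.5]{PP}. Consider a determinantal process with Hermitian kernel and $\mu$ points on average. If a functional $\Psi$ changes by at most one when a point is added, then
\begin{equation}\label{PP}
\bP(|\Psi-\bE\Psi|\ge a)\le5\exp\big(-a^2/(16(a+2\mu))\big).
\end{equation}
Applied to counts in arcs, it gives (\ref{rig}) for $y^0$. The center of mass of $y^0$ is a Brownian motion of variance $u/N$. So $y_j^0-j\prec1$.

The difference $y-y^0$ solves a discrete heat equation with nonnegative rates, and on $J$ it is pulled towards $x-y^0$. By the maximum principle $y_j-j\prec P^2$. Apart from the pull, $y$ therefore obeys (\ref{dbm}) with $b_j$ for $m_j$, with $S_{jk}=1$, and with error $O_\prec(P^2/L)$.

\step Next we bound the forces across the ends of $J$. Let $J'\subset J$ be an interval of length $4L$ that shares an end with $J$, and let $l$ be its midpoint. Apply It\^o's formula to
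\[\sum_{j\in J'}\big(x_j-\tfrac12(j+l)\big)^2=O(L^3).\]
An interacting pair inside $J'$ contributes at most $4$ to the drift. In an interacting pair with $j\in J'$ and $k\notin J'$, we have $|j-l|\ge L$ and the force points inwards. So such a pair contributes at most $-L/(4|x_j-x_k|)$. All other terms integrate to $O(L^3)$ w.o.p. Hence
\begin{equation}\label{flux}
\int_0^{P^2}\sum_{j\in J,\ k\notin J,\ |j-k|\le L}\frac{du}{|x_j-x_k|}\prec L^2.
\end{equation}
The same argument applies to $y$, because the pull on each point is $\prec P$.

\step Now consider $\mathcal N:=\sum_J(x_j-y_j)^2$, for which $\mathcal N(0)\prec n$. For an interacting pair $j<k$ in $J$ put $X:=x_k-x_j$ and $X':=y_k-y_j$. Its contribution to the drift is
\[2(X-X')(S_{jk}/X-1/X')\le2(\sqrt{S_{jk}}-1)^2=O(n^{-4}).\]
The pull contributes $-2\mathcal N/P$. The error terms in (\ref{dbm}) contribute $\prec nP^4/L$. By (\ref{flux}) the boundary pairs contribute $\prec P^2L^2$ in total. Since $\|\Sigma|_J-1\|=O(1/n)$, the martingale and the It\^o correction are $\prec1$. Gronwall's lemma yields
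\[\mathcal N(u)\prec ne^{-2u/P}+n/P.\]
In particular $P^{-2}\int\mathcal N\,du\prec n/P$. So w.o.p.\ the pull is never switched off, and $\mathcal N(P^2)\prec n/P$.

\step Fix $k$ and $f$, and let $r$ be a sufficiently small power of $N$. Let $\Psi$ be the sum in (\ref{sine}), restricted to points in $[-n,n]$ and to tuples whose labels differ by at most $r$. Adding a point changes $\Psi$ by $O(r^{k+1})$.

For Haar measure the restriction on the labels is w.o.p.\ void. The determinantal formula for its correlations then shows that $\bE\Psi/|J|$ tends to the integral in (\ref{sine}). By (\ref{PP}), a deviation of size $\delta n$ has probability at most $5\exp(-c_\delta nr^{-2k-2})$. By (\ref{girs}) such a deviation is w.o.p.\ excluded for $y(P^2)$, too.

Finally, replacing $y$ by $x$ and the interval by the label set $J$ changes the sum by
\[\prec r^{k+1}\big(\sqrt{n\mathcal N(P^2)}+P^2\big)=o(n).\]
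For $x$ the restriction on the labels is void by (\ref{rig}).\eop

\section{Gaussian Sums of Fixed Matrices}\label{s6}

Our first application has hypotheses that involve neither weights nor resolvents. The second of them says that the family is a quantum expander, see \cite{Ha}.

\begin{theorem}\label{sums}
Fix $\vep\in(0,1)$. Let $A_1,\dots,A_\nu$, $\nu\le N^2$, be self--adjoint, and put $\mathcal E(X):=\sum_aA_aXA_a$. Suppose that the four norms
\[\|\mathcal E(1)-1\|,\qquad\|\mathcal E-\langle\cdot\rangle1\|_{\bM\to\bM},\qquad\Big\|\sum_aA_a\otimes A_a\Big\|,\qquad\|(A_bA_a)_{a,b}\|\]
are at most $N^{-\vep}$. Let $\lambda_j$ be the eigenvalues of $W:=\sum\xi_aA_a$. Fix $E\in(-2,2)$ and $0<c\le\vep/200$, and put $\rho:=\frac12\sqrt{4-E^2}$. Then the points $N\rho(\lambda_j-E)/\pi$ have sine statistics on $[-N^c,N^c]$.
\end{theorem}
\Proof Put $\eta:=N^{-\vep/100}$ and $h:=\lceil\eta^{-2}\rceil$. Let $\cX_A$ be the crossing map formed with the $A_a$.

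On vector--valued polynomials in $\xi$ we have $W=\alpha+\alpha^*$ with $\alpha:=\sum A_a\partial_a$. In degrees $O(h)$,
\[\alpha\alpha^*=\mathcal E(1)+\sum_{a,b}\partial_b^*A_aA_b\partial_a=1+O(hN^{-\vep}).\]
The sums $Z_t:=\sum_{j=0}^t\alpha^{*j}\alpha^{t-j}$ satisfy $WZ_t=Z_{t+1}+\alpha\alpha^*Z_{t-1}$. Compare this with the recursion $xp_t=p_{t+1}+p_{t-1}$ of the Chebyshev polynomials, where $p_0=1$ and $p_1=x$. Induction gives, in degrees $O(h)$ and for $t\le h$,
\[p_t(W)=Z_t+O(h^4N^{-\vep}),\qquad\|Z_t\|\le C(t+1).\]

For $t\ge1$ every term of $Z_t$, or its adjoint, has the form $\alpha^*X$. Both $\mathcal E(\alpha^*X)$ and $\cX_A(\alpha^*X)$ factor through the row $(\partial_c^*)_c$ times the block matrix $(A_bA_c)_{c,b}$. So they have norm $O(\sqrt hN^{-\vep})$. By (\ref{CS}) and Lemma \ref{low}, for $1\le t\le h$,
\[\|p_t(W)\|\prec h,\qquad\|\mathcal E(p_t(W))\|+\|\cX_A(p_t(W))\|\prec h^4N^{-\vep}.\]

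Let $m(z)$ be the Stieltjes transform of the semicircle law. For $\eta^{3/2}\le\im z\le C$ and $\re z$ near $E$, the recursion shows that $(W-z)^{-1}$ equals $m\sum_{t<h}(-m)^tp_t(W)$ up to $O_\prec(N^{-10})$. Hence w.o.p.
\[\|\mathcal E((W-z)^{-1})-m(z)\|+\|\cX_A((W-z)^{-1})\|\le\eta.\]

Take $H:=\rho(W-E)$, $m_*:=m(E+i0)/\rho$ and $\Lambda:=\log^2N$. Condition (\ref{size}) follows from the last estimate and the elementary bound
\begin{equation}\label{dyadic}
R^2\le C\eta\Big(1+\sum_{y=2^j\eta\le1}\im(H-iy)^{-1}\Big).
\end{equation}
Since $R\le1$, the hypotheses give $\|\cS-\cS_0\|,\|\cS_1\|\le N^{-\vep}/\eta$ and $\|\cS\|_2\le2N^{1-\vep}/\eta$. So w.o.p.\ the window is $\vep/200$--regular.

Apply Thm.\ \ref{crit} conditionally on $W$. The perturbed matrix has the law of $\sqrt{\rho^2+\sigma}\,W-\rho E$. Since $\sigma=o(\eta)$, the energy $E$ stays inside the window, and the change of scale is negligible.\eop

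\section{The Diagonal Contribution at Short Times}\label{s7}

We return to the ensemble (\ref{torus}). On each of two legs let $V_j$ be the action of $V$ or of $V^{-1}$. We write $Q:=\sum_a\Pi_a^{(1)}\Pi_a^{(2)}$ for any two legs. For opposite legs this is $\cP$.

The next lemma says that two paths which have separated contribute almost nothing. The idea of recording the visited blocks in the Fourier transform of the phases is taken from the compressed oracle method \cite{Zh,CGLQ}.

\begin{lemma}\label{diag}
Assume the first bound in (\ref{H}). For $1\le t\le h\le N$ and $0\le t'\le t$,
\[\|\Pi_aV^t\Pi_b\|\prec h^2N^{-\vep},\qquad\big\|QV_1^tV_2^{t'}Q-\delta_{tt'}(QV_1V_2Q)^t\big\|\prec h^2N^{-\vep}.\]
\end{lemma}
\Proof By Lemma \ref{low} we may work with polynomials of degree $O(h)$. We say that a monomial $\prod d_c^{\alpha_c}$ {\em records} the blocks $c$ with $\alpha_c\ne0$. Outer factors $D^{\pm1}$ commute with all projections and can be dropped.

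\step Let $J$ project, for each monomial, onto the recorded blocks together with $a$ and $b$. Then $\|JUJ\|=O(hN^{-\vep})$. On the other hand $D$ maps the range of $1-J$ into that of $J$, because it records an unrecorded block.

A vector in the range of $\Pi_b$ thus lies in the range of $1-J$ after every factor $U$, up to an error $O(hN^{-\vep})$ per step. At the end it is annihilated by $\Pi_a$.

\step For two legs, write $U_j,D_j$ for the factors of $V_j$. We first move both legs $t'$ times and then move leg $1$ alone. Let $J_1$ project onto the states in which the block of leg $1$ is recorded. It commutes with $Q$ and with $U_2$. Put $J:=1-(1-J_1)(1-Q)$. As before, $\|JU_1J\|=O(hN^{-\vep})$. Up to errors of this size:
\begin{enumerate}
\item $U_1$ and $U_1U_2$ map the range of $J_1$ into that of $1-J$. (Apply $U_2$ first.)
\item They map the range of $Q$ into that of $1-J_1$. (Apply $U_1$ first.) So the component that leaves $Q$ lies in the range of $1-J$. For $U_1$ alone, everything leaves $Q$.
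\item $D_1$ and $D_1D_2$ map the range of $1-J$ into that of $J_1$, since leg $2$ is in another block.
\end{enumerate}
By 1 and 3, a component that has left the range of $Q$ does not return. By 2, nothing stays there when $t>t'$. Summing the errors over the steps proves the claim.\eop

\begin{proposition}\label{regular}
Assume (\ref{H}). Put $H:=i(1-V)(1+V)^{-1}$, $A_a:=\Pi_a$, $\eta:=N^{-\vep/20}$, $\Lambda:=\log^2N$ and $m_*:=i$. Then w.o.p.\ (\ref{size}) and the inequalities of $\vep/50$--regularity hold. Moreover $\bP(\|H\|>N^C)\le N^{1-C}$.
\end{proposition}
\Proof The last claim holds because the law of $V$ is invariant under scalar phases. We use Lemma \ref{diag} with $h=\lceil\eta^{-2}\rceil$, so that its errors are $\prec\eta^{16}$. In the series below the terms beyond $h$ are exponentially small.

\step With $\zeta:=(i-z)/(i+z)$,
\[(H-z)^{-1}=-\frac1{i+z}\Big(1+(1+\zeta)\sum_{t\ge1}\zeta^{t-1}V^{-t}\Big).\]
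For $|\re z|\le\eta$ and $\eta^{3/2}\le\im z\le1$, all blocks of the nonconstant part are thus $\prec\eta^{10}$. Together with (\ref{dyadic}) this gives $\|\cP(R^2)\|\le C\eta\log N$ and (\ref{size}). It also gives $\cS(G_0)=iR^2+O(\eta)$ on $\cZ$.

The block matrix $(\Pi_bX\Pi_a)_{a,b}$ is a direct sum of the blocks of $X$. Therefore $\|\cX(G_0)\|\prec\max_a\|R\Pi_aR\|+\eta^{10}\prec\eta$.

\step By (\ref{dyadic}), $R^2\le\eta\sum_{t\in\bZ}f_tV^t$ with $|f_t|\le C\log N\,e^{-\eta|t|}$. The map $\cP^\circ:=\cP-\langle\cdot\rangle1$ is an orthogonal projection. Hence
\[\|\cS-\cS_0\|=\eta^{-1}\|\cP^\circ(R^2)^{\otimes2}\cP^\circ\|\le\eta\sum_{t,t'}|f_tf_{t'}|\,\|\cP^\circ(V^t)^{(1)}(V^{t'})^{(2)}\cP^\circ\|.\]
The same bound holds for $\|\cS_1\|$, with two left legs and $Q$ in place of $\cP^\circ$.

By Lemma \ref{diag} only the terms with $t'=\pm t$ matter. For $t'=-t$ the inner phases cancel, and we get powers of $\cD$, $\cC$ or their adjoints. By (\ref{H}) their norms sum to $O(\ell)$.

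For $t'=t$ put $Z:=QU_1U_2Q$ and $Q_a:=\Pi_a^{(1)}\Pi_a^{(2)}$. If $|t|\ge2$, the product contains the factor $\sum_ad_a^{\pm2}ZQ_aZ$. Since $\|Q_aZ\|,\|ZQ_a\|\le N^{-\vep}$, this factor is $\prec N^{-\vep}$ by (\ref{series}). Altogether
\[\|\cS-\cS_0\|+\|\cS_1\|\prec\eta\ell\le N^{-\vep/40}.\]

\step Finally $\tr\Pi_a=\sum_b\|\Pi_aU\Pi_b\|_2^2\le N^{1-2\vep}$. In particular $\vep\le\frac12$, so $d\ge N^{1/2}$. Also $\|\cS\|_2\le\|\cP\|_2/\eta\le N^{1-\vep}/\eta=N^{-9\vep/10}d$.\eop

\section{The Asymptotics of the Form Factor}\label{s8}

We can now prove the result announced in the Introduction.

\begin{theorem}\label{main}
Let $U$ and the $\Pi_a$ satisfy (\ref{H}) with a fixed $\vep>0$, and let $V=DU$ be as in (\ref{torus}). Write its eigenvalues as $e^{2\pi ix_j/N}$, with the $x_j$ extended $N$--periodically.
\begin{enumerate}
\item For every fixed $c>0$, the $x_j$ have sine statistics on all intervals of length at least $N^c$.
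\item For fixed $0<\tau_1<\tau_2$ and $\delta>0$, w.o.p.
\[\bigg|\frac1N\sum_{\tau_1N\le t\le\tau_2N}K_N(t)-\int_{\tau_1}^{\tau_2}\min(u,1)\,du\bigg|\le\delta.\]
\item $\Delta_N(t)\to1$ uniformly for $t\ge\tau_1N$. So for $\tau_2\le1$ the integral in Part 2 may be replaced by the corresponding sum of the diagonal approximation $\frac tN\Delta_N(t)$.
\end{enumerate}
\end{theorem}
\Proof
\step Put $\mathfrak c(X):=(1+iX)(1-iX)^{-1}$, so that $V=\mathfrak c(H)$. In the setting of Prop.\ \ref{regular}, let $\sigma:=\Lambda^{-4}\eta$ and let $W:=\sqrt\sigma\sum\xi_a\Pi_a$ be independent of $D$. As $\mathfrak c(W)$ lies in the torus, $\mathfrak c(W)V$ has the law of $V$.

Thm.\ \ref{crit} applies to $H+W$, conditionally on $D$. The exceptional event $\|H\|>N^C$ is harmless because $C$ is arbitrary.

Multiplying out the Cayley transforms shows that $E$ is an eigenvalue of $H+W$ exactly if $1$ is an eigenvalue of $\mathfrak c(W-E)V$, with the same multiplicity. As functions of $E$, the eigenphases of the latter matrix have derivative $-2+O(\|W\|^2+E^2)$. So the eigenvalues $\lambda_j$ of $H+W$ near zero correspond to eigenphases $2\lambda_j(1+O_\prec(\sigma+\lambda_j^2))$ of $\mathfrak c(W)V$.

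On $[-N^c,N^c]$ with $c\le\vep/100$, the two rescaled spectra therefore differ by a negative power of $N$. Unit intervals contain $\prec1$ points, so (\ref{sine}) carries over. Rotation invariance and a union bound give Part 1.

\step Let $\mu_N:=\frac1N\sum_{j=1}^N\sum_{k\in\bZ}\delta_{x_k-x_j}$. By Part 1 it is w.o.p.\ vaguely close to
\[\delta_0+\Big(1-\frac{\sin^2\pi x}{\pi^2x^2}\Big)dx.\]
The Cauchy--Schwarz inequality for the counts in unit intervals gives $\mu_N([x,x+1])\le C\mu_N([-1,1])$. So the convergence extends to Schwartz test functions. For $g\in C_c^\infty(0,\infty)$, Poisson summation yields
\[\frac1N\sum_tg(t/N)K_N(t)=\int\hat g\,d\mu_N\longrightarrow\int g(u)\min(u,1)\,du.\]
Since $K_N\ge0$, we may approximate an indicator function from above and below. This proves Part 2.

\step The contraction $\cD$ fixes the identity and preserves the traceless matrices. By (\ref{Delta}) and (\ref{H}), $|\Delta_N(t)-1|\le N^22^{-\lfloor t/\ell\rfloor}$.\eop

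\begin{example}
Let $\nu\ge5$ be a prime with $\nu\equiv2\pmod3$. Then $u_{ab}:=\nu^{-1/2}e^{2\pi iab^3/\nu}$ defines a unitary matrix. Let $W_1,\dots,W_\nu\in U(m)$, where $m\le\nu^C$ for any fixed $C$. Suppose that
\[\mathcal E(X):=\frac1\nu\sum_bW_bXW_b^*\]
has norm at most $1-g$ on traceless matrices, for a fixed $g>0$. On $\bC^\nu\otimes\bC^m$ put
\[U:=\sum_{a,b}u_{ab}\,|a\rangle\langle b|\otimes W_b,\qquad\Pi_a:=|a\rangle\langle a|\otimes1.\]

The blocks have norm $\nu^{-1/2}$. On traceless matrices $\|\cD^{\ell+1}\|\le(1-g)^\ell$. The blocks of $\cC$ are $u_{ab}\overline u_{ba}W_b\otimes W_a^*$, so $\|\cC\|=\|(u_{ab}\overline u_{ba})_{a,b}\|$. By Weil's bound for cubic exponential sums, distinct rows of this scalar matrix have inner product at most $2\nu^{-3/2}$. Hence $\|\cC\|^2\le3\nu^{-1/2}$, and (\ref{H}) holds for large $\nu$ with $\vep=1/(2C+2)$.

For instance, take any irreducible representation of $SL_2(\bZ/q\bZ)$, with $q$ a prime bounded by a fixed power of $\nu$. Let the $W_b$ run cyclically through the images of
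\[1,\qquad\begin{pmatrix}1&\pm1\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\\pm1&1\end{pmatrix}.\]
The gap follows from Schur's lemma and the expansion of these Cayley graphs (Selberg's theorem, see \cite{Lu}). Then $DU$ is a symmetry sector of a directed quantum graph with symmetry group $SL_2(\bZ/q\bZ)$. By Thm.\ \ref{main} it has the local spectral statistics of $U(N)$, although its dimension may exceed the number of its random phases by any fixed power.
\end{example}

\begin{remark}
The exponent $\vep$ is fixed throughout, so a bounded number of parameters is not covered. Also, the first condition in (\ref{H}) fails for a quantized smooth map if the $\Pi_a$ belong to large phase space cells. For such systems, regularity of a window would have to be established by other means before Thm.\ \ref{crit} could be used.
\end{remark}

\end{document}
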